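# A Sharp Rank Bound for Stabilizing Terminal Costs in Strictly Pre-Dissipative Receding Horizon Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controllable, strictly pre-dissipative linear quadratic problem whose Riccati equation has an antistabilizing solution $P_{\rm a}$. Every terminal weight $P^{\rm f}\succ P_{\rm a}$ is known to stabilize unconstrained receding horizon control for all long horizons. We determine how small the rank $r$ of $P^{\rm f}-P_{\rm a}$ can be. Let $n>r$ be the state dimension, and let $s\ge1$ bound the ratio between the fastest and the slowest decay rate of the stabilizing regulator. Some problem with these data admits a terminal weight that stabilizes all long horizons with a uniform margin if and only if
$$n<2r+(r-2)(s-1).$$
In particular, for every $n\ge4$ there is a system with $n$ inputs and $n$ unstable modes that is stabilized, for every horizon, by an input penalty and a terminal weight of rank three. Rank two is impossible for $n\geq5$, even without a margin.

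## I. Introduction

A receding horizon controller repeatedly optimizes over $N$ steps and applies the first input of the resulting plan. If the stage cost is only strictly pre-dissipative, so that the storage function may be unbounded from below, a long horizon alone does not give stability. Zanon and Grüne [1] showed that a quadratic terminal cost repairs this in the linear quadratic case. When the algebraic Riccati equation has an antistabilizing solution $P_{\rm a}$, their condition on the terminal weight is $P^{\rm f}\succ P_{\rm a}$. They call this type of condition almost tight and leave the semidefinite case open [1, Section V-A].

There is good reason to expect that nothing can be gained in that case. If $P^{\rm f}-P_{\rm a}$ has rank $r<n$, the Riccati iteration does not converge to the stabilizing solution. Moreover, for each horizon there is an $(n-r)$-dimensional space of initial states whose optimal plans follow the antistabilizing feedback. However, the controller discards its plan after one step, so these facts do not decide closed-loop stability. This leads to our question: how far can the rank of $P^{\rm f}-P_{\rm a}$ drop if all long horizons are to remain stabilizing?

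The answer depends on the *spread* of the problem, which is the ratio between the fastest and the slowest exponential decay rate of the stabilizing regulator. We consider controllable, unconstrained problems for which $P_{\rm a}$ exists. Among those of dimension $n$ and spread at most $s$, a rank $r<n$ is compatible with a uniform stability margin exactly when
$$n<2r+(r-2)(s-1). \tag{1}$$
For $s=1$, more than half of the directions must be penalized. For $s>n-5$, three can be enough. In our examples every horizon $N\ge1$ is stabilizing, and the closed-loop decay rate can be arbitrarily close to that of the stabilizing regulator.

This is an extremal result, and the examples are necessarily special. If no three poles of the regulator have the same modulus, we prove that the condition $P^{\rm f}\succ P_{\rm a}$ of [1] is necessary for a uniform margin.

Section II states the problem and gives a first example. Section III collects formulas for the closed loop. Section IV proves the bound and constructs matching problems. Section V compares the results with earlier work, Section VI evaluates a ten-dimensional instance, and Section VII concludes.

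## II. Problem Statement

For $x\in\mathbb R^n$ and a symmetric matrix $P^{\rm f}$, the receding horizon optimal control problem (RH-OCP) is
$$\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top P^{\rm f}x_N\qquad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,$$
where $x_0$ is the measured state and $\ell(x,u)=x^\top Qx+2u^\top Sx+u^\top Ru$. If the minimizer is unique for every $x_0$, we write $x_0^\top P_Nx_0$ for the optimal value and $-K_Nx_0$ for the first input. The closed-loop matrix is
$$F_N:=A-BK_N,$$
and $\operatorname{sr}(F_N)$ denotes its spectral radius.

The discrete algebraic Riccati equation (DARE) is
$$P=Q+A^\top PA-(S^\top+A^\top PB)K,\qquad K=(R+B^\top PB)^{-1}(S+B^\top PA).$$
A symmetric solution is *stabilizing* if all eigenvalues of $A-BK$ lie strictly inside the unit circle, and *antistabilizing* if they all lie strictly outside. We denote these solutions by $(P_{\rm s},K_{\rm s})$ and $(P_{\rm a},K_{\rm a})$, and put $A_{\rm a}:=A-BK_{\rm a}$.

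**Assumption II.1.** The pair $(A,B)$ is controllable, $P_{\rm a}$ exists, and quadratic strict $(x,u)$-pre-dissipativity holds. The last condition means that, for some symmetric $\Lambda$, the form
$$\ell(x,u)+x^\top\Lambda x-(Ax+Bu)^\top\Lambda(Ax+Bu) \tag{2}$$
is positive definite in $(x,u)$.

**Definition II.2.** The weight $P^{\rm f}$ is *eventually stabilizing* if, for all large $N$, the RH-OCP is uniquely solvable for every $x_0$ and $\operatorname{sr}(F_N)<1$. It is *uniformly stabilizing* if, in addition,
$$\gamma:=\limsup_{N\to\infty}\operatorname{sr}(F_N)<1.$$
The *spread* of the problem is $\log\rho_{\max}/\log\rho_{\min}$, where $\rho_{\max}$ and $\rho_{\min}$ are the largest and smallest moduli of the eigenvalues of $A_{\rm a}$.

The eigenvalues of $A-BK_{\rm s}$ are the reciprocals of those of $A_{\rm a}$ (see Remark III.2), so this agrees with the description of the spread in the introduction.

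All our examples have $\ell(x,u)=\|u\|^2$, an invertible $B$, and $\|Ax\|\ge2\|x\|$ for all $x$. Every such problem satisfies Assumption II.1 with $P_{\rm a}=0$ and $A_{\rm a}=A$. Indeed, $\|Ax+Bu\|^2\ge2\|x\|^2-\|Bu\|^2$. For $\Lambda=-\epsilon I$, the form (2) is therefore at least $\epsilon\|x\|^2+(1-\epsilon\|B\|^2)\|u\|^2$, which is positive definite for small $\epsilon>0$.

We write $U_d$ for the $d\times d$ cyclic shift matrix. The following example places the scalar system of [1, Example II.1] on a ring.

**Example II.3.** Let $A=\rho U_n$ with $\rho\ge2$, $B=I$ and $\ell(x,u)=\|u\|^2$. The spread is one. Choose $P^{\rm f}=\delta_0\Pi$ with $\Pi=\operatorname{diag}(I_r,0)$ and $\delta_0>0$. The Riccati iteration $P_{N+1}=A^\top P_N(I+P_N)^{-1}A$ gives
$$P_N=\delta_NU_n^{-N}\Pi U_n^N,\qquad \delta_{N+1}=\frac{\rho^2\delta_N}{1+\delta_N}.$$
Each $P_N$ is diagonal. Hence $F_N=(I+P_{N-1})^{-1}A$ is a weighted cyclic shift, and
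$$F_N^n=\rho^n(1+\delta_{N-1})^{-r}I.$$

If $\delta_0=\rho^2-1$, then $\delta_N$ is constant and $\operatorname{sr}(F_N)=\rho^{1-2r/n}$ for all $N\ge1$. This weight is uniformly stabilizing when $n<2r$.

If $\delta_0>\rho^2-1$, then $\delta_N$ decreases strictly to $\rho^2-1$. In this case every horizon is stabilizing also when $n=2r$, but without a uniform margin. $\square$

## III. Preliminary Results

### A. Reduction to an Input Penalty

We measure all costs relative to $P_{\rm a}$, as in [1], [3], [4]. Under Assumption II.1, the matrix $R_{\rm a}:=R+B^\top P_{\rm a}B$ is positive definite [1, Lemma III.5]. The DARE gives
$$\ell(x,u)+(Ax+Bu)^\top P_{\rm a}(Ax+Bu)-x^\top P_{\rm a}x=\|R_{\rm a}^{1/2}(u+K_{\rm a}x)\|^2.$$
Sum this identity along a trajectory and take $R_{\rm a}^{1/2}(u+K_{\rm a}x)$ as the new input. This produces a problem with system matrices $(A_{\rm a},BR_{\rm a}^{-1/2})$, terminal weight $P^{\rm f}-P_{\rm a}$, and the same closed-loop matrices $F_N$.

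In this section and in the proofs, we therefore assume without loss of generality that $\ell(x,u)=\|u\|^2$, $P_{\rm a}=0$ and $A=A_{\rm a}$. Define
$$G:=BB^\top,\qquad W:=\sum_{k\ge1}A^{-k}G(A^{-k})^\top.$$
By controllability, $W\succ0$. It is the unique solution of
$$G=AWA^\top-W. \tag{3}$$

**Lemma III.1.** If $P^{\rm f}\not\succeq0$, the RH-OCP with $x_0=0$ is unbounded from below for all large $N$. Otherwise, write $P^{\rm f}=C^\top C$ with $C\in\mathbb R^{r\times n}$ of full row rank, and set
$$\Sigma_N:=I-CWC^\top+CA^NW(CA^N)^\top.$$
Then $\Sigma_N\succeq I$, the RH-OCP is uniquely solvable, and for all $N\ge1$
$$P_N=(CA^N)^\top\Sigma_N^{-1}CA^N,\qquad F_N=A-GA^{-\top}P_N, \tag{4}$$
$$\prod_{k=1}^N\det F_k=\frac{(\det A)^N}{\det\Sigma_N}. \tag{5}$$

*Proof.* By (3), the $N$-step reachability Gramian equals $A^NW(A^N)^\top-W$. Its smallest eigenvalue tends to infinity. Thus a fixed $x$ with $x^\top P^{\rm f}x<0$ can be reached from the origin with input energy tending to zero. The total cost is eventually negative, and scaling proves the first claim.

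For the second claim, let $\Gamma=[CA^{N-1}B,\dots,CB]$, so that $\Sigma_N=I+\Gamma\Gamma^\top$. In terms of the stacked input $\mathbf u$, the cost is $\|\mathbf u\|^2+\|CA^Nx_0+\Gamma\mathbf u\|^2$. Its unique minimizer is $-\Gamma^\top\Sigma_N^{-1}CA^Nx_0$, which gives (4).

Finally, the identity $\det(I+XY)=\det(I+YX)$ yields
$$\frac{\det F_N}{\det A}=\det\!\big(I-\Sigma_N^{-1}CA^{N-1}G(CA^{N-1})^\top\big)=\frac{\det\Sigma_{N-1}}{\det\Sigma_N}.$$
Since $\Sigma_0=I$, this proves (5). $\blacksquare$

**Remark III.2.** For $P^{\rm f}\succ0$, formula (4) gives
$$P_N^{-1}=W+A^{-N}\big((P^{\rm f})^{-1}-W\big)(A^{-N})^\top\to W.$$
Hence $P_N\to P_{\rm s}=W^{-1}$ and $F_N\to WA^{-\top}W^{-1}=A-BK_{\rm s}$. This is the convergence behind [1, Theorem IV.9]. It shows that the weights considered there are uniformly stabilizing.

### B. Terminal Costs Determined by a Subspace

**Lemma III.3.** Let $C$ have full row rank and let $P^{\rm f}=C^\top(CWC^\top)^{-1}C$. Suppose that an orthogonal matrix $U$ commutes with $A$ and $W$, and that $CA^N$ and $CU^N$ have the same row space for every $N$. Then all $F_N$ are orthogonally similar, and their characteristic polynomial is
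$$\chi(z)=\det(zI-A)\,\frac{\det\!\big[C(zI-A)^{-1}W(zI-A^{-\top})C^\top\big]}{\det(CWC^\top)}. \tag{6}$$

*Proof.* Apply Lemma III.1 to the factor $(CWC^\top)^{-1/2}C$. It gives $P_N=D^\top(DWD^\top)^{-1}D$ with $D=CA^N$. This expression depends only on the row space of $D$, so we may take $D=CU^N$. Hence $P_N=U^{-N}P^{\rm f}U^N$.

Being orthogonal, $U$ also commutes with $A^\top$, and thus with $G$. By (3) and (4),
$$F_N=U^{-N}FU^N,\qquad F:=A-(AW-WA^{-\top})P^{\rm f}.$$
Factor $zI-A$ out of $zI-F$ and apply $\det(I+XY)=\det(I+YX)$. Formula (6) then follows from
$$W+(zI-A)^{-1}(AW-WA^{-\top})=(zI-A)^{-1}W(zI-A^{-\top}).\qquad\blacksquare$$

### C. Cyclic Shifts

Let $a_d:=d^{-1/2}(1,\dots,1)^\top$, which is fixed by $U_d$ and $U_d^\top$. For real $\lambda\ne0$, define
$$Z_d(\lambda):=(zI-\lambda U_d)^{-1}(zI-\lambda^{-1}U_d).$$
We suppress the dependence on $z$, and note that $Z_d(\lambda)^{-1}=Z_d(1/\lambda)$.

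**Lemma III.4.** Let $d\ge2$ and $-1/(d-1)<\mu<1$. There is a unit vector $v=v(d,\mu)\in\mathbb R^d$ with $a_d^\top v=\sqrt p$, where $p=(1+(d-1)\mu)/d$, such that
$$v^\top Z_d(\lambda)v=1+(1-\lambda^{-2})\left[\frac{\mu\lambda}{z-\lambda}+\frac{(1-\mu)\lambda^d}{z^d-\lambda^d}\right]. \tag{7}$$

*Proof.* Take $v=\sqrt{1-\mu}\,(e_1-d^{-1/2}a_d)+\sqrt p\,a_d$, where $e_1$ is the first coordinate vector. Then $v^\top U_d^kv$ equals $1$ if $d$ divides $k$, and equals $\mu$ otherwise. For large $|z|$,
$$Z_d(\lambda)=I+(1-\lambda^{-2})\sum_{k\ge1}(\lambda U_d/z)^k.$$
Summing the two resulting geometric series gives (7). $\blacksquare$

## IV. Stabilizing Terminal Costs of Low Rank

We first prove that (1) is necessary. We then construct a family of problems whose closed-loop polynomial is explicit, and use it to show that (1) cannot be improved.

### A. A Lower Bound on the Rank

Let $\rho_1>\dots>\rho_l>1$ be the distinct moduli of the eigenvalues of $A_{\rm a}$. Let $n_j$ be the number of eigenvalues of modulus $\rho_j$, counted with algebraic multiplicity. We do not assume that $A_{\rm a}$ is diagonalizable.

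**Lemma IV.1.** Let Assumption II.1 hold, let $P^{\rm f}$ be eventually stabilizing, and let $r=\operatorname{rank}(P^{\rm f}-P_{\rm a})<n$. There are integers $1\le r_j\le n_j$ with $\sum_jr_j=r$ such that
$$\prod_{j\in J}\rho_j^{\,n_j-2r_j}\le\gamma^{\,n_J}, \tag{8}$$
where $J:=\{j:r_j<n_j\}$ and $n_J:=\sum_{j\in J}n_j$.

*Proof.* By Lemma III.1, $P^{\rm f}=C^\top C$ with $C$ of full row rank $r$. We have $r\ge1$, since otherwise $F_N=A$.

Choose real coordinates in which $A=\operatorname{diag}(A_1,\dots,A_l)$, where all eigenvalues of $A_j$ have modulus $\rho_j$. Let $X_j$ be the corresponding coordinate subspace. Take an invertible $T$ that puts $C$ in row echelon form, and let $r_j$ count the pivots in column block $j$. Then $TC=(C_{ij})$ is block upper triangular, and $C_{jj}\in\mathbb R^{r_j\times n_j}$ has full row rank. For now, $r_j=0$ is allowed.

*Step 1: Normalization.* Gelfand's formula, applied to $A_j$ and $A_j^{-1}$, shows that all singular values of $A_j^N$ are $\rho_j^Ne^{o(N)}$. The same holds for the $r_j$ singular values of $C_{jj}A_j^N$. Define
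$$T_N:=\operatorname{diag}_j\Big(\big[C_{jj}A_j^N(C_{jj}A_j^N)^\top\big]^{-1/2}\Big)\,T,\qquad \hat C_N:=T_NCA^N.$$
The diagonal blocks of $\hat C_N$ have orthonormal rows. For $j>i$, block $(i,j)$ has norm at most $(\rho_j/\rho_i)^Ne^{o(N)}$, which tends to zero. Thus $\hat C_N\hat C_N^\top\to I$. Since also $T_N\to0$,
$$\hat\Sigma_N:=T_N\Sigma_NT_N^\top=\hat C_NW\hat C_N^\top+o(1),\qquad P_N=\hat C_N^\top\hat\Sigma_N^{-1}\hat C_N.$$
In particular, $\hat\Sigma_N$ and its inverse are bounded, and so are $P_N$ and $F_N$.

*Step 2: A limiting closed loop.* Step 1 gives $\det\Sigma_N=e^{o(N)}\prod_j\rho_j^{2Nr_j}$. By (5), the geometric mean of $|\det F_1|,\dots,|\det F_N|$ converges to $\prod_j\rho_j^{n_j-2r_j}$. Hence $\limsup_N|\det F_N|$ is at least this number.

Choose a subsequence that attains the upper limit and along which $\hat C_N$ converges. Its limit $\bar C$ is block diagonal with orthonormal rows. Along this subsequence, $F_N$ converges to
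$$\bar F=A-GA^{-\top}\bar P,\qquad \bar P:=\bar C^\top(\bar CW\bar C^\top)^{-1}\bar C.$$
By continuity,
$$\operatorname{sr}(\bar F)\le\gamma\le1,\qquad |\det\bar F|\ge\prod_j\rho_j^{\,n_j-2r_j}. \tag{9}$$

*Step 3: Empty and full blocks.* If $r_j=0$, then $\bar P$ vanishes on $X_j$ and $\bar F$ agrees with $A$ there. This contradicts $\operatorname{sr}(\bar F)\le1$. Hence $r_j\ge1$ for all $j$.

If $r_j=n_j$, then $X_j$ lies in the range of $\bar C^\top$. For $y\in X_j$ we get $\bar PWy=y$, and (3) gives
$$\bar FWy=AWy-GA^{-\top}y=WA^{-\top}y.$$
Thus $W\bigoplus_{j\notin J}X_j$ is invariant under $\bar F$. The restriction of $\bar F$ to this subspace has determinant of modulus $\prod_{j\notin J}\rho_j^{-n_j}$. The remaining $n_J$ eigenvalues have modulus at most $\gamma$. Cancelling the factors with $j\notin J$ in (9) proves (8). $\blacksquare$

**Theorem IV.2.** Let Assumption II.1 hold, let the spread be at most $s$, and let $r=\operatorname{rank}(P^{\rm f}-P_{\rm a})<n$.

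1. If $P^{\rm f}$ is uniformly stabilizing, then (1) holds and $n_j\ge3$ for some $j$.
2. If $P^{\rm f}$ is eventually stabilizing, then $n\le2r+\max\{r-2,0\}(s-1)$.

*Proof.* The set $J$ in Lemma IV.1 is nonempty because $r<n$. Define
$$\sigma_+:=\sum_{j\in J}\max\{n_j-2r_j,0\},\qquad \sigma_-:=\sum_{j\in J}\max\{2r_j-n_j,0\}.$$
Indices outside $J$ have $n_j-2r_j<0$, so
$$n-2r\le\sigma_+-\sigma_-.$$
Take logarithms in (8) and use $1\le\log\rho_j/\log\rho_l\le s$. This gives
$$\sigma_+\le s\,\sigma_-, \tag{10}$$
with strict inequality if $\gamma<1$.

An index that contributes to $\sigma_-$ satisfies $r_j<n_j<2r_j$. It therefore has $r_j\ge2$ and $n_j\ge3$, and it contributes at most $r_j-1$. If $\gamma<1$, the strict form of (10) shows that such an index exists. In that case $r\ge2$, and the claim on $n_j$ follows.

Suppose that $\sigma_+=0$. Then $n\le2r$, which gives the second statement. If $\gamma<1$, then $n-2r\le-\sigma_-<0\le(r-2)(s-1)$, which gives (1).

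Suppose now that $\sigma_+>0$. Then $\sigma_->0$ by (10). An index that contributes to $\sigma_+$ has $r_j\ge1$, so the numbers $r_j$ of the indices contributing to $\sigma_-$ sum to at most $r-1$. Hence $\sigma_-\le r-2$, and
$$n-2r\le\sigma_+-\sigma_-\le(s-1)\sigma_-\le(s-1)(r-2).$$
The middle inequality is strict if $\gamma<1$. $\blacksquare$

Together with Lemma III.1 and Remark III.2, this identifies a large class on which the condition of [1] is exact.

**Corollary IV.3.** Let Assumption II.1 hold, and suppose that no three eigenvalues of $A_{\rm a}$, counted with multiplicity, have the same modulus. Then $P^{\rm f}$ is uniformly stabilizing if and only if $P^{\rm f}\succ P_{\rm a}$.

### B. Two Coupled Rings

The proof of Theorem IV.2 indicates how to reach the bound. We take a fast block of dimension $r$ that receives $r-1$ rows of the terminal factor, and a slow block of dimension $n-r$ that receives the last row. A determinant smaller than one does not imply stability, however. The blocks must be coupled so that the fast block stabilizes every mode of the slow one, for all horizons at once.

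Fix integers $r\ge3$ and $m\ge2$, put $n=r+m$, and take real numbers $\beta\ge\rho\ge n$. Set
$$\tau:=\frac1{\rho\beta},\qquad \mu:=-\frac{\beta+\rho}{\rho(\beta^2-1)},\qquad \nu:=-\frac{\beta+\rho}{\beta(\rho^2-1)}.$$
Both $|\mu|$ and $|\nu|$ are at most $2/(\rho^2-1)\le1/(2(n-1))$. Hence
$$p:=\frac{1+(r-1)\mu}{r}\ge\frac1{2r},\qquad q:=\frac{1+(m-1)\nu}{m}\ge\frac1{2m},$$
and $\eta:=\sqrt{\tau/(pq)}$ satisfies $\eta^2\le4rm/\rho^2\le1$.

Let $v=v(r,\mu)$ and $c=v(m,\nu)$ be the vectors of Lemma III.4. Let the rows of $C_1\in\mathbb R^{(r-1)\times r}$ be an orthonormal basis of $v^\perp$. Define
$$A=\begin{bmatrix}-\beta U_r&0\\0&\rho U_m\end{bmatrix},\qquad
W=\begin{bmatrix}I&\eta a_ra_m^\top\\ \eta a_ma_r^\top&I+\eta^2a_ma_m^\top\end{bmatrix},\qquad
C=\begin{bmatrix}C_1&0\\0&c^\top\end{bmatrix},$$
$$B=(AWA^\top-W)^{1/2},\qquad \ell(x,u)=\|u\|^2,\qquad P^{\rm f}=C^\top(CWC^\top)^{-1}C. \tag{11}$$

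**Theorem IV.4.** Problem (11) is well defined and satisfies Assumption II.1 with $P_{\rm a}=0$. Its spread is $\log\beta/\log\rho$, and $\operatorname{rank}P^{\rm f}=r$. The matrices $F_N$, $N\ge1$, are orthogonally similar and have the characteristic polynomial
$$\chi(z)=z^m(z-\rho^{-1})\,\frac{z^r-(-\beta)^{-r}}{z+\beta^{-1}}-(-\beta)^{2-r}\psi(z), \tag{12}$$
where
$$\psi(z)=(1+\tau)z^m-\tau(z+\beta)\,\frac{z^m-\rho^m}{z-\rho}.$$

*Proof.* *Step 1: The data are admissible.* We have
$$W=MM^\top,\qquad M=\begin{bmatrix}I&0\\ \eta a_ma_r^\top&I\end{bmatrix},\qquad \|M^{\pm1}\|\le1+\eta\le2.$$
Since $\rho\ge n\ge5$,
$$W\succeq\tfrac14I\succ4\rho^{-2}I\succeq A^{-1}WA^{-\top}.$$
Thus $AWA^\top-W\succ0$. The matrix $B$ is invertible and $W$ solves (3). Assumption II.1 holds by the observation preceding Example II.3. The claims on spread and rank are immediate.

The orthogonal matrix $U=\operatorname{diag}(U_r,U_m)$ commutes with $A$ and $W$, and
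$$CA^N=\operatorname{diag}\big((-\beta)^NI_{r-1},\ \rho^N\big)\,CU^N.$$
Lemma III.3 therefore applies. It remains to evaluate (6), and it suffices to do so for large $|z|$, where all inverses below exist.

*Step 2: Reduction to scalar functions.* Put
$$Z:=Z_r(-\beta),\qquad h:=v^\top Z^{-1}v,\qquad g:=c^\top Z_m(\rho)c,$$
$$\xi:=\frac{z-\rho^{-1}}{z-\rho},\qquad \zeta:=\frac{z+\beta}{z+\beta^{-1}}.$$
The matrix in the numerator of (6) is
$$Y=\begin{bmatrix}C_1ZC_1^\top&\eta\sqrt q\,\dfrac{z-\rho^{-1}}{z+\beta}\,C_1a_r\\[3mm] \eta\sqrt q\,\dfrac{z+\beta^{-1}}{z-\rho}\,a_r^\top C_1^\top&g+\eta^2q\,\xi\end{bmatrix}.$$
Since $[C_1^\top,\ v]$ is orthogonal, the block inversion formulas give
$$\det(C_1ZC_1^\top)=h\det Z,\qquad C_1^\top(C_1ZC_1^\top)^{-1}C_1=Z^{-1}-\frac{Z^{-1}vv^\top Z^{-1}}h.$$
Moreover, $Z^{-1}a_r=\zeta a_r$ and $a_r^\top Z^{-1}=\zeta a_r^\top$. The Schur complement of the upper left block of $Y$ is therefore
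$$g+\eta^2q\,\xi-\eta^2q\,\frac\xi\zeta\Big(\zeta-\frac{p\zeta^2}h\Big)=g+\frac{\tau\xi\zeta}h.$$
Hence $\det Y=(gh+\tau\xi\zeta)\det Z$. Letting $z\to\infty$ shows that $\det(CWC^\top)=1+\tau$. Formula (6) becomes
$$(1+\tau)\chi(z)=(z^m-\rho^m)\big(z^r-(-\beta)^{-r}\big)(gh+\tau\xi\zeta). \tag{13}$$

*Step 3: Cancellation.* The parameters satisfy
$$(1-\rho^{-2})\nu\rho=-\tau(\beta+\rho),\qquad (1-\rho^{-2})(1-\nu)=1+\tau,$$
$$(1-\beta^2)\mu=1+\beta/\rho,\qquad (1-\beta^2)(1-\mu)=-\beta^2(1+\tau).$$
Apply (7) to $c$ with $\lambda=\rho$, and to $v$ with $\lambda=-1/\beta$. We obtain
$$g=(1+\tau)\frac{z^m}{z^m-\rho^m}-\tau\frac{z+\beta}{z-\rho},\qquad
h=\frac{z-\rho^{-1}}{z+\beta^{-1}}-(1+\tau)\frac{(-\beta)^{2-r}}{z^r-(-\beta)^{-r}}.$$
The second term of $g$ times the first term of $h$ equals $-\tau\xi\zeta$. It cancels the coupling term in (13), leaving
$$\frac{gh+\tau\xi\zeta}{1+\tau}=\frac{z^m}{z^m-\rho^m}\cdot\frac{z-\rho^{-1}}{z+\beta^{-1}}-\frac{(-\beta)^{2-r}\,g}{z^r-(-\beta)^{-r}}.$$
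Since $(z^m-\rho^m)g=\psi$, substitution in (13) proves (12). $\blacksquare$

### C. The Bound Is Sharp

**Theorem IV.5.** Let $0\le r<n$ be integers and let $s\ge1$ be real. The following statements are equivalent.

1. Some $n$-dimensional problem satisfying Assumption II.1 has spread at most $s$ and a uniformly stabilizing weight with $\operatorname{rank}(P^{\rm f}-P_{\rm a})=r$.
2. The inequality $n<2r+(r-2)(s-1)$ holds.
3. For every $\varepsilon\in(0,1)$, there is a problem as in statement 1 with $n$ inputs, $\ell(x,u)=\|u\|^2$ and $P_{\rm a}=0$, such that all eigenvalues of $A$ have modulus at least $1/\varepsilon$ and
$$\operatorname{sr}(F_N)\le\varepsilon\qquad\text{for every }N\ge1.$$

*Proof.* Statement 3 implies statement 1, which implies statement 2 by Theorem IV.2. Assume statement 2.

If $n<2r$, use Example II.3 with $\delta_0=\rho^2-1$ and $\rho$ large.

If $n\ge2r$, statement 2 forces $r\ge3$. Put $m=n-r\ge3$. Statement 2 then reads
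$$m-2<(r-2)s. \tag{14}$$
Use (11) with $\beta=\rho^s$ and let $\rho\to\infty$. The first summand of (12) converges coefficientwise to $z^n$. The absolute values of the coefficients of $\psi$ sum to at most
$$1+\tau+\tau(1+\beta)m\rho^{m-1}\le3m\rho^{m-2}. \tag{15}$$
The coefficients of the second summand are thus bounded in modulus by $3m\rho^{\,m-2-(r-2)s}$, which tends to zero by (14). Hence $\chi\to z^n$, and all its roots tend to zero. Since $\chi$ does not depend on $N$, statement 3 holds for large $\rho$. $\blacksquare$

**Corollary IV.6.** Over all $n$-dimensional problems satisfying Assumption II.1, the least rank of $P^{\rm f}-P_{\rm a}$ is as follows.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|---|
| Uniformly stabilizing | 1 | 2 | 2 | 3 | 3 |
| Eventually stabilizing | 1 | 1 | 2 | 2 | 3 |

*Proof.* By Theorem IV.2, a rank $r\le2$ with $r<n$ requires $n<2r$ in the first row and $n\le2r$ in the second. This gives the lower bounds. Example II.3 attains them for $n\le4$. For $n\ge5$, apply Theorem IV.5 with $r=3$ and $s=n-4$. $\blacksquare$

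**Remark IV.7.** The loss of rank need not slow the asymptotic decay appreciably. Keep $r\ge3$, $m$ and $\rho$ fixed in (11), and let $\beta\to\infty$. By (12) and (15),
$$\chi(z)\to z^{n-1}(z-\rho^{-1}).$$
Thus $\operatorname{sr}(F_N)$, which is the same for all $N$, tends to $1/\rho=\operatorname{sr}(A-BK_{\rm s})$.

## V. Relation With Known Results

### A. Terminal Costs Under Pre-Dissipativity

The closest result is [1, Theorem IV.9], which under Assumption II.1 covers the weights $P^{\rm f}\succ P_{\rm a}$. In [1, Remark IV.6], the non-stabilizing solutions of the DARE are offered as evidence that this condition is nearly necessary. The companion paper [2] gives sufficient conditions for nonlinear problems and observes tightness in a scalar example.

Corollary IV.3 confirms necessity for uniform stabilization when each modulus occurs at most twice. Theorem IV.5 determines how much rank can be saved without that restriction. The case in which $P_{\rm a}$ does not exist, also treated in [1], is not covered here.

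### B. Convergence and Monotonicity of the Riccati Iteration

The reduction in Section III-A and the description of Riccati solutions by subspaces are classical [3], [4]. So are least-squares formulas of the type (4). Convergence of the Riccati equation without detectability is studied in [5], in the dual filtering setting, and in [6]. Periodic solutions of time-invariant Riccati equations are described in continuous time by Hermann and Martin [7] and Shayman [8]. The moving row space in Lemmas III.3 and IV.1 follows their geometric viewpoint.

Those works concern the evolution of the Riccati solution. Receding horizon stability concerns each matrix $F_N$ separately. Bitmead, Gevers, Petersen and Kaye [9] studied this second question and obtained sufficient conditions from monotonicity of the iteration.

Neither convergence to $P_{\rm s}$ nor monotonicity is available for our weights. In the reduced problem, (4) gives
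$$\ker P_N=A^{-N}\ker P^{\rm f}.$$
If $r<n$, then $P_N$ cannot approach $P_{\rm s}\succ0$. If two consecutive iterates were ordered, their kernels would be nested and hence equal. Then $\ker P^{\rm f}$ would be $A$-invariant, and every $F_N$ would agree with $A$ on it and be unstable. The contributions of this paper are the rank bound in this regime and the coupled construction that attains it.

## VI. Numerical Example

Take $r=3$, $m=7$, $\rho=10$ and $\beta=10^6$ in (11). The system has ten unstable modes. The state enters the objective only through three linear functions of $x_N$. For each horizon, the optimal plan is to apply no input at all on a seven-dimensional space of initial states.

Nevertheless, (12) shows that every $F_N$ has the characteristic polynomial
$$\chi(z)=z^7(z-0.1)(z^2-10^{-6}z+10^{-12})+10^{-6}\psi(z),$$
$$\psi(z)=(1+10^{-7})z^7-10^{-7}(z+10^6)\sum_{k=0}^610^{6-k}z^k.$$
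On the circle $|z|=0.85$, the triangle inequality gives
$$|\chi(z)-z^{10}|<0.024+0.110<0.196<|z|^{10}.$$
By Rouché's theorem, all ten roots lie inside this circle. The product of their moduli is $|\chi(0)|=0.1$, so
$$0.79<\operatorname{sr}(F_N)<0.85\qquad\text{for every }N\ge1.$$

The large value of $\beta$ is unavoidable. By Theorem IV.2, no ten-dimensional problem satisfying Assumption II.1 with $\rho_{\min}=10$ and $\rho_{\max}\le10^5$ has a uniformly stabilizing weight with $\operatorname{rank}(P^{\rm f}-P_{\rm a})=3$.

## VII. Conclusions

Under Assumption II.1, inequality (1) describes exactly which deficient ranks of $P^{\rm f}-P_{\rm a}$ permit uniform stabilization for some problem of dimension $n$ and spread at most $s$. With unrestricted spread, the least rank is three for every $n\ge4$. If no three eigenvalues of $A_{\rm a}$ have the same modulus, full rank is necessary for a uniform margin. The lower bound holds for any number of inputs, while the matching examples use $n$ inputs. We have not determined the threshold for a fixed number of inputs.
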